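# A Short Proof of Convergence for Generalized Reinforcement Learning in Perfect-Information Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pak and Xu gave two conditions on action valuations under which repeated play of a finite perfect-information game follows a subgame perfect Nash equilibrium (SPNE) with limiting frequency one in every subgame. We give a short, self-contained proof of their theorem, including its converse. One elementary inequality replaces the two martingale limit theorems of the original argument, and one induction along a fixed sample path replaces its two inductions. The same inequality yields their criterion for additively separable valuations, without independence of the errors. Two examples show what can fail when valuations tie or when the equilibrium path is not unique.

Key words: reinforcement learning, extensive-form games, backward induction

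JEL Classification: C73, D83

## 1 Introduction

Backward induction requires a player to reason about the whole game tree, while a reinforcement learner only compares the actions in front of her. Pak and Xu [6] showed that such learners nevertheless reach a SPNE under two general conditions. The first makes them keep exploring. The second makes a player choose correctly at a node once play has settled at all later nodes. This paper gives a simpler proof of that result, which is Theorem 2 of [6].¹

The original proof, the only one we know, has two stages. An induction from the root uses Lévy's conditional Borel–Cantelli lemma [1] to show that every action recurs. An induction from the leaves then uses the stability theorem for dependent variables [5] to turn conditional probabilities into frequencies, which it combines through sums of products of ratios. Both imported theorems are usually derived from martingale convergence.

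Our approach is to count mistakes instead of equilibrium plays. To show that mistakes have frequency zero, it is enough to bound their number from above, and a constant factor may be lost. So no strong law is needed: a crude exponential moment bound suffices, and the same bound also settles exploration. Moreover, counts of mistakes simply add up along the tree. After one null set is removed, what remains is a single deterministic induction. We use only basic properties of conditional expectation, Fatou's lemma and monotone convergence.

The ingredients have precedents. The facts in our Lemma 1 go back to Lévy, and the use of exponential bounds to prove them follows Freedman [2]. We prove in full the small part that we need. Jehiel and Samet [3], who study particular valuation rules, already argue by an induction whose claim is conditional on a subgame being reached infinitely often. They implement it by embedding each subgame in an auxiliary stochastic repeated game, which is unnecessary here. In related work, Laslier and Walliser [4] prove convergence for cumulative proportional reinforcement, and Singh, Jaakkola, Littman and Szepesvári [7] pair infinite exploration with limiting greediness in Markov decision problems.

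Section 2 fixes the model and Section 3 contains the proofs. Section 4 gives two examples that mark the scope of the theorem, and Section 5 concludes.

¹ All numbering and all comments concerning [6] refer to its January 2014 version.

## 2 The Model

Let $\mathscr G$ be a finite perfect-information game with node set $G$ and root $z_0$. At a decision node $z$, player $i(z)$ picks an action $a\in A_z$, which leads to the node $\zeta(a)$. The subgame at $z$ is $\mathscr G_z$, and its node set is $G_z$. Throughout, $\mathscr G$ belongs to the class $\Gamma$ of games in which two terminal nodes that give one player equal payoffs give every player equal payoffs.

For terminal $z$, let $u(z)$ be the payoff vector. Working backward, let $\tilde A_z$ be the set of $a\in A_z$ that maximize $u^{i(z)}(\zeta(a))$. The vectors $u(\zeta(a))$ with $a\in\tilde A_z$ are terminal payoff vectors that agree in one coordinate. Hence they coincide, and we call their common value $u(z)$. By backward induction, the pure SPNE are exactly the profiles that select from $\tilde A_z$ at every $z$. Call a choice outside $\tilde A_z$ a *mistake* at $z$. A play of $\mathscr G_z$ is then a SPNE path if and only if it contains no mistake, in which case it pays $u(z)$.

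The game is played in periods $t=1,2,\dots$. Each action has a real random valuation $v_t(a)$, and at each node reached the mover takes an action of highest valuation. Let $\xi_t$ be the resulting path. Let $\mathscr F_t$ be the $\sigma$-field generated by the valuations and paths through period $t$, with $\mathscr F_0$ trivial.

Pak and Xu specify no tie-breaking rule, and their proofs identify being chosen with having the strictly highest valuation. We make this convention explicit: almost surely (a.s.), there are *no ties* for the highest valuation at a node that is reached. Our proof of convergence does not use the convention. The converse is false without it (Section 4.1).

Let $N_t(z)$ count the visits to $z$ through period $t$, and put $N_t(a)=N_t(\zeta(a))$. Let $S_t(z)$ count those visits on which a SPNE path of $\mathscr G_z$ is played, so that $S_t(z)=N_t(z)$ for terminal $z$. Let $\tau_n^z$ be the period of the $n$-th visit to $z$, with $\tau^z_0=0$, and write²

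$$P_n^z(\cdot)=P\big(\cdot\mid\mathscr F_{\tau^z_{n-1}}\big).$$

² As usual, $\mathscr F_\tau$ consists of the events $B$ with $B\cap\{\tau\le t\}\in\mathscr F_t$ for all $t$. If there is no $n$-th visit, set $\tau_n^z=\infty$ and $\xi_\infty=\emptyset$, and let $v_\infty$ be any fixed vector. The $\sigma$-fields $\mathscr F_{\tau_n^z}$ increase with $n$, and $v_{\tau_n^z}$ and $\xi_{\tau_n^z}$ are $\mathscr F_{\tau_n^z}$-measurable.

## 3 Main Results

We first prove the theorem for general valuations and then treat the additively separable case.

### 3.1 General Valuations

The two assumptions below are those of [6], imposed on all players. The first concerns the event that $a\in A_z$ is strictly best at the $n$-th visit to $z$:

$$B_n(a)=\big\{v_{\tau_n^z}(a)>v_{\tau_n^z}(b)\text{ for all }b\in A_z\setminus\{a\}\big\}.$$

**Assumption 1.** For every decision node $z$ and $a\in A_z$, we have $\sum_n P_n^z(B_n(a))=\infty$ a.s. on $\{N_t(z)\to\infty\}$.

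The following lemma is our only tool for passing from conditional probabilities to actual play.

**Lemma 1.** *Let $\mathscr H_0\subset\mathscr H_1\subset\cdots$ be $\sigma$-fields, let $E_n\in\mathscr H_n$, and put $p_n=P(E_n\mid\mathscr H_{n-1})$. Let $X_n=\sum_{k\le n}\mathbb 1(E_k)$ and $\Lambda_n=\sum_{k\le n}p_k$. Then, almost surely,*

*(a) $X_n\to\infty$ if and only if $\Lambda_n\to\infty$;*

*(b) if $p_n\to0$, then $X_n/n\to0$.*

*Proof.* For $s>0$, let $W_n(s)=s^{X_n}e^{(1-s)\Lambda_n}$. Both $X_{n-1}$ and $\Lambda_n$ are $\mathscr H_{n-1}$-measurable, and

$$\mathbb E\big[s^{\mathbb 1(E_n)}\mid\mathscr H_{n-1}\big]=1+(s-1)p_n\le e^{(s-1)p_n}.$$

Therefore

$$\mathbb E\,W_n(s)\le\mathbb E\,W_{n-1}(s)\le\dots\le W_0(s)=1.\tag{1}$$

(a) If exactly one of the nondecreasing sequences $X_n$ and $\Lambda_n$ is bounded, then $W_n(2)\to\infty$ or $W_n(1/2)\to\infty$. By (1) and Fatou's lemma, this has probability zero.

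(b) By (1), the series $\sum_n W_n(2)/n^2$ has finite mean, so a.s. $W_n(2)\le n^2$ for all large $n$. That is, $X_n\log2\le\Lambda_n+2\log n$. The right side is $o(n)$ if $p_n\to0$. □

Say that a node $y$ is *settled* on a sample path if $N_t(y)\to\infty$ and $S_t(y)/N_t(y)\to1$. For $a\in A_z\setminus\tilde A_z$, let

$$C_n(a)=\Big\{v_{\tau_n^z}(a)\ge\max_{b\in\tilde A_z}v_{\tau_n^z}(b)\Big\}.$$

**Assumption 2.** For every decision node $z$ and $a\in A_z\setminus\tilde A_z$, we have $P_n^z(C_n(a))\to0$ a.s. on the event that all nodes of $G_z\setminus\{z\}$ are settled.

Let $M_n(z)$ be the event that $z$ is visited an $n$-th time and the choice at $z$ on that visit is a mistake. A chosen action has the highest valuation, so a.s.

$$P_n^z(M_n(z))\le\sum_{a\in A_z\setminus\tilde A_z}P_n^z(C_n(a)).\tag{2}$$

**Theorem 2 (Pak and Xu).** *Let $\mathscr G\in\Gamma$, and let Assumption 1 hold. Then*

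$$P_n^z\big(\tilde A_z\cap\xi_{\tau_n^z}\ne\emptyset\big)\to1\quad\text{and}\quad\frac{S_t(z)}{N_t(z)}\to1\quad\text{a.s., for every decision node }z,\tag{3}$$

*if and only if Assumption 2 holds. The "if" direction remains true when ties occur, however they are broken.*

*Proof.* ($\Leftarrow$) Apply Lemma 1, with $\mathscr H_n=\mathscr F_{\tau_n^z}$, to each of the finitely many sequences $(M_n(z))_n$ and $(B_n(a))_n$, $a\in A_z$. Outside one null set, its conclusions, inequality (2) and both assumptions all hold. Fix a sample path outside that set. We show by induction on $|G_z|$ that

$$\text{if }N_t(z)\to\infty,\text{ then every node of }G_z\text{ is settled.}$$

This is clear for terminal $z$. Let $z$ be a decision node with $N_t(z)\to\infty$. By Assumption 1 and Lemma 1(a), every $a\in A_z$ is taken infinitely often. By the induction hypothesis, all nodes of $G_z\setminus\{z\}$ are therefore settled. Assumption 2 and (2) now give

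$$P_n^z(M_n(z))\to0.\tag{4}$$

By Lemma 1(b), the number $K_t$ of mistakes at $z$ through period $t$ is $o(N_t(z))$. A play of $\mathscr G_z$ that is not a SPNE path has a mistake at $z$ or at a later node. Hence

$$N_t(z)-S_t(z)\le K_t+\sum_{a\in A_z}\big[N_t(\zeta(a))-S_t(\zeta(a))\big]=o(N_t(z)),$$

because each $\zeta(a)$ is settled and $N_t(\zeta(a))\le N_t(z)$. So $z$ is settled, which completes the induction.

Since $N_t(z_0)=t$, every node is settled and (4) holds at every decision node. In particular, all $\tau_n^z$ are a.s. finite, so the conditional probability in (3) equals $1-P_n^z(M_n(z))$. This proves (3).

($\Rightarrow$) Without ties, $C_n(a)$ rules out the choice of an action in $\tilde A_z$ at the $n$-th visit. Thus, a.s.,

$$P_n^z(C_n(a))\le1-P_n^z\big(\tilde A_z\cap\xi_{\tau_n^z}\ne\emptyset\big)\to0.\qquad\square$$

Lemma 1 of [6] is a by-product. Without ties, our Lemma 1(a) makes Assumption 1 equivalent to the statement that, a.s., every action at a node visited infinitely often is taken infinitely often. As the root is always visited, this says that every action is taken infinitely often.

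Part (a) of the next result is Corollary 3 of [6]. Part (b) concerns a given period rather than a given visit, and its uniqueness hypothesis cannot be dropped (Section 4.2).

**Corollary 3.** *Let Assumptions 1 and 2 hold, with ties allowed.*

*(a) For every decision node $z$, $P(\tilde A_z\cap\xi_{\tau_n^z}\neq\emptyset)\to1$.*

*(b) If $\mathscr G$ has only one SPNE path, the probability that $\xi_t$ is that path tends to one.*

*Proof.* Part (a) follows from (3) by bounded convergence.

For (b), let $z$ and $y$ be consecutive nodes of the SPNE path, and put $q_n=P_n^z(M_n(z))$. By uniqueness, any move at $z$ that does not lead to $y$ is a mistake. So if $y\notin\xi_{t+1}$, then $z\notin\xi_t$, or $z\notin\xi_{t+1}$, or $\{\tau_n^z=t\}\cap M_{n+1}(z)$ occurs for some $n$. Since $\{\tau_n^z=t\}\in\mathscr F_{\tau_n^z}$, the last alternative has probability

$$\sum_n\mathbb E\big[\mathbb 1(\tau_n^z=t)\,q_{n+1}\big]\le\mathbb E\big[q_{N_t(z)+1}\big].$$

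This tends to zero by bounded convergence, because a.s. $N_t(z)\to\infty$ and $q_n\to0$. Thus $P(z\in\xi_t)\to1$ implies $P(y\in\xi_t)\to1$. Apply this along the path, starting at the root. □

### 3.2 Additively Separable Valuations

Fix a decision node $z$ and let $i=i(z)$. Let $\underline u_z$ and $\bar u_z$ be the least and greatest payoffs of $i$ in $\mathscr G_z$, and put $\Delta=\bar u_z-\underline u_z$. Suppose that, for all $a\in A_z$ and $t\le\infty$,

$$v_t(a)=f_t(a)+e_t(a),\qquad f_t(a)\in[\underline u_z,\bar u_z].$$

This covers the additively separable valuations of [6], whose definition also requires the errors $e_t(a)$ to be conditionally independent and to have large supports. We omit the time index $\tau_n^z$ inside $P_n^z$.

**Theorem 4.** *Let $\bar c>0$. Suppose that for each $a\in A_z$ the following hold a.s. on $\{N_t(z)\to\infty\}$.*

*(i) If $N_t(a)\to\infty$, then $P_n^z(|e(a)|>c)\to0$ for all $c>0$.*

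*(ii) If $N_t(a)$ is bounded, then $P_n^z(e(a)>c)\not\to0$ for all $c\in(0,\Delta+\bar c)$.*

*Then Assumption 1 holds at $z$. Assumption 2 also holds at $z$ if, in the same sense, the following is true.*

*(iii) If $N_t(a)\to\infty$ and the fraction of plays of $a$ that pay $w$ to player $i$ tends to one, then $P_n^z(|f(a)-w|>c)\to0$ for all $c>0$.*

*Proof.* For nonempty $Q\subset A_z$, let $E_n(Q)$ be the event that, at time $\tau_n^z$, some action in $Q$ has a higher valuation than every action in $A_z\setminus Q$. With $c=\bar c/2$ and any $a\in Q$, a.s.

$$P_n^z(E_n(Q))\ge P_n^z(e(a)>\Delta+c)-\sum_{b\in A_z\setminus Q}P_n^z(|e(b)|>c).$$

Apply Lemma 1 to the finitely many sequences $(E_n(Q))_n$. Outside the exceptional null sets, fix a sample path with $N_t(z)\to\infty$, and let $Q$ be the set of actions at $z$ taken only finitely often on it. If $Q\ne\emptyset$, then by (i) and (ii) the right side above has positive upper limit. By Lemma 1(a), $E_n(Q)$ occurs infinitely often. Each time an action in $Q$ is taken, which is a contradiction. So every $a\in A_z$ is taken infinitely often. As there are no ties, $B_n(a)=E_n(\{a\})$ occurs infinitely often, and Lemma 1(a) gives Assumption 1.

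Now suppose that all nodes of $G_z\setminus\{z\}$ are settled. For each $a\in A_z$, conditions (i) and (iii) apply with $w=w_a:=u^i(\zeta(a))$. Hence $P_n^z(|v(a)-w_a|>c)\to0$ for every $c>0$. Take $a\in A_z\setminus\tilde A_z$, $b\in\tilde A_z$ and $c=(w_b-w_a)/3$. Then

$$P_n^z(C_n(a))\le P_n^z(|v(a)-w_a|>c)+P_n^z(|v(b)-w_b|>c)\to0.\qquad\square$$

## 4 Examples

Neither example is needed for the proofs above. Both games have a single player and so belong to $\Gamma$.

### 4.1 Tied Valuations

The converse in Theorem 2 needs the convention on ties. Let the only decision be between $a$, which pays 1, and $b$, which pays 0. Put $v_t(b)=0$. Let the $v_t(a)$ be independent, equal to $1$ and $-1$ with probability $1/(2t)$ each, and equal to $0$ otherwise. Break ties in favor of $a$.

Each action is strictly best with probability $1/(2t)$. So Assumption 1 holds, and both terminal nodes are a.s. settled. A mistake has probability $1/(2t)$, so (3) holds by Lemma 1(b). Yet $C_t(b)$ has conditional probability $1-1/(2t)$, and Assumption 2 fails.

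Such ties are the only obstruction. In any game in $\Gamma$, let $T_n(z)$ be the event that, at the $n$-th visit to $z$, the highest valuation is shared by an action in $\tilde A_z$ and an action outside it. On $\{\tau_n^z<\infty\}$ we have $\bigcup_aC_n(a)=M_n(z)\cup T_n(z)$. Hence, under Assumption 1 and any tie-breaking rule, the proof of Theorem 2 shows that Assumption 2 is equivalent to (3) together with $P_n^z(T_n(z))\to0$ a.s. for all $z$.

### 4.2 Several Equilibrium Paths

It is also asserted in [6], outside its numbered results, that the two assumptions make the probability of playing a SPNE tend to one. Corollary 3(b) confirms this when the SPNE path is unique. With several SPNE paths it can fail.

At the root, $L$ ends the game with payoff 1, and $R$ leads to a node $z$. At $z$, action $r$ pays 1 and action $l$ pays 0. The only mistake is $l$. Divide time into consecutive blocks, the $k$-th having $k^2+1$ periods. Let the $J_k$ be independent and uniform on $\{1,\dots,k^2\}$. In block $k$, the player plays

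- $(R,r)$ in the first $J_k$ periods;
- $(R,l)$ in the last period, if $J_k\le k^2-k$;
- $L$ in all other periods.

To generate this play, give valuation 1 to the prescribed actions and 0 to the others, letting $r$ have valuation 1 when $z$ is not reached.

There are no ties, and a.s. every action is taken infinitely often, so Assumption 1 holds by Lemma 1(a). Assumption 2 is vacuous at the root. To check it at $z$, consider a visit in the $j$-th period of block $k$, where $j\le k^2$. All that the history reveals about $J_k$ is that $J_k\ge j$. The next visit is a mistake exactly when $J_k=j\le k^2-k$. This has conditional probability zero if $j>k^2-k$, and otherwise

$$\frac1{k^2-j+1}\le\frac1{k+1}.$$

After a visit in the last period of a block, the next visit is never a mistake. Thus $P_n^z(C_n(l))=P_n^z(M_n(z))\to0$, and Assumption 2 holds. Nevertheless, a SPNE is played in the last period of block $k$ with probability only $1/k$.

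## 5 Concluding Remarks

The convergence theorem of Pak and Xu follows from inequality (1) and a count of mistakes along one sample path. Taking $s=1/2$ in (1) shows that actions recur, and taking $s=2$ shows that unlikely mistakes are rare.

The conclusions about frequencies and about successive visits hold throughout $\Gamma$. Convergence of the period-by-period probability of equilibrium play needs a further hypothesis, such as uniqueness of the equilibrium path. The example showing this uses valuations that depend on the calendar, so it does not count against the four specific learning rules studied in [6].
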